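# The Price of Temporal Abstraction in Slowly Evolving Latent-State Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeating actions, or charging for switches, makes action values easier to tell apart when latent state evolves slowly. We determine what this costs in partially observable problems whose latent state changes rarely, with no smoothness, mixing or observability assumption. Suppose there are $A$ actions and $N=A^\nu$ decisions per latent time scale, with $A$ at least polylogarithmic in $N$. We prove that the worst-case loss per expected state change is at most of order $1/\nu$ and at least of order $1/(\nu\log 2\nu)$. Thus the number of switches needed for near-optimal control does not grow with the event rate, but it is exponential in the inverse accuracy, up to a logarithmic factor in the exponent. The same rates hold for switching costs and for the best protection that action repetition offers against errors in the Q-function.

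## 1 Introduction

A recommender system acts thousands of times while a user's satisfaction changes only a few times [Hohnhold et al., 2015]. One recommendation then has little effect on long-term value, and a small error in a learned Q-function can reverse the ranking of actions. Mladenov et al. [2019] proposed *advantage amplification* as a remedy: hold each action for $k$ steps, or penalize switches. The proposal rests on the premise that a slow environment can be controlled well by a slow policy.

They justify this premise by assuming that the optimal Q-function changes little between successive beliefs. That assumption is strong enough to make the *myopic* policy satisfy a better bound than the one proved for aggregation (Sec. 4.1). The premise therefore remains open where long-term optimization matters.

We assume instead that the latent state changes with probability at most $\varepsilon$ per step. If the state is visible, the cost of aggregation is linear in $k$. If it is hidden, actions also serve as sensors, and beliefs can move quickly while the state stands still. It is not clear that any bound holds uniformly over observation models.

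We show that one does, and that it is logarithmic. To learn which action caused a hidden change, an agent must place probes between its actions. Probes can cause changes too, so they need probes of their own, down through many time scales.

We illustrate this with a user model (Sec. 2) and formalize the problem (Sec. 3). We then prove that every policy can be imitated by an aggregated one (Sec. 4.2), and give a nearly matching lower bound for all policies that switch rarely, including stochastic ones (Sec. 4.3). Sec. 4.4 derives the corresponding rates for switching costs and value error. Full proofs are in the appendix.

## 2 User Grievances: An Illustrative Example

Items are pairs $(j,i)$ with a *level* $j\in\{1,\dots,J+1\}$ and a *letter* $i\in[B]=\{1,\dots,B\}$. An action consists of an item to show and a *remedy* in $[B]$. The user is content, aggrieved or gone. The reward is 1 until the user is gone and 0 afterwards.

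- A content user becomes aggrieved with probability $\varepsilon$ per step. If item $(j,i)$ was being shown, the new state is $(j,i,c)$, with $c$ uniform on $[B]$.
- A user in state $(j,i,c)$ complains with probability $p_{j+1}$ when shown item $(j+1,c)$. There are no other complaints.
- A grievance resolves with probability $\varepsilon$ per step. If the current remedy is $i$, or if $j=J+1$, a new *cycle* begins. Otherwise the user is gone for good.
- Each cycle, including the first, starts with a content user with probability $1-\beta$. Otherwise it starts in state $(0,c,c)$, with $c$ uniform.

The system observes complaints, departure, and the parity of the number of cycles, which is stored in the state. There are five observations, and they reveal the reward.

To diagnose a level-0 grievance, the system must try the $B$ items of level 1. Any of these may cause a grievance, and only the timing of a complaint indicates which one did. Each level-1 item should therefore be followed by a sweep through level 2, each level-2 item by a sweep through level 3, and so on. We choose the $p_j$ so that all levels take about the same total time. The whole schedule makes more than $B^J$ switches, and cutting it off at any level leaves about a $1/J$ share of it unprotected.

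## 3 Problem Statement

A POMDP has standard Borel state and observation spaces $\mathcal S$ and $\mathcal Z$, and $A\ge2$ actions. At step $t$ the agent chooses $a_t$, observes $z_t\sim O(\cdot|s_t,a_t)$ and earns $R(s_t,a_t)\in[0,1]$. The state $s_{t+1}\sim\mathcal T(\cdot|s_t,a_t)$ is drawn independently of $z_t$.

The POMDP is *$\varepsilon$-slow* if $\mathcal T(\{s\}|s,a)\ge1-\varepsilon$ for all $s,a$. An example is the Choc-Kale model of Mladenov et al., modified so that the user revises her satisfaction with probability $\varepsilon$ per event. For a discount $\gamma\in(0,1)$, put
$$H=\frac1{1-\gamma},\qquad \lambda=1-\gamma+\gamma\varepsilon,\qquad \Lambda=\lambda H .$$
Here $1/\lambda$ is the latent time scale, and $\Lambda-1$ bounds the expected discounted number of state changes.

A policy maps a random seed and a history to a distribution over actions. Its occupancy measure is $\mu^\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t,a_t)$. Its normalized value is $v^\pi=\int R\,d\mu^\pi\in[0,1]$, and its *loss* is $v^*-v^\pi$. We write $V,Q$ for unnormalized values.

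A *switch* occurs at step $t\ge1$ if the action distribution differs from that of step $t-1$. When all randomness is placed in the seed, a switch is simply a change of action. Let
$$\mathrm{sw}(\pi)=\sum_{t\ge1}\gamma^t\Pr(\text{switch at }t).$$
A *$k$-aggregate* policy holds one action on each block of $k$ steps. It makes $N=1/(\lambda k)$ decisions per latent time scale and has $\mathrm{sw}(\pi)\le H/k=\Lambda N$. The same bound holds for a policy that holds a distribution on each block and samples from it at every step.

The *profile* of a state is the tuple $O_s=(O(\cdot|s,a))_a$. We compare profiles in the Hellinger metric
$$d(o,o')^2=\sum_a\Big(1-\int\sqrt{do_a\,do'_a}\Big),$$
and write $d(s,s')=d(O_s,O_{s'})$. The sensor has *size* $\Sigma\ge1$ if, for every $m$, some estimate $\hat o$ based on $m$ independent observations of each action satisfies
$$\Pr\nolimits_s\big(d(\hat o,O_s)>r\big)\le\Sigma e^{-mr^2}\quad\text{for all }s\text{ and }r>0. \tag{1}$$
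This does not require distinct states to be distinguishable. By Lemma 1, one may take:

- $\Sigma=|\mathcal S|$ for finitely many states and arbitrary observations;
- $\Sigma=2^{A|\mathcal Z|}$ for finitely many observations and arbitrary states;
- $\Sigma=2^A$ for Gaussian responses whose variance depends only on the action, as in Choc-Kale.

Logarithms are natural, and all implicit constants are absolute.

## 4 The Price of Advantage Amplification

### 4.1 The Reach of Smoothness

Mladenov et al. bound the unnormalized loss of $k$-aggregation by $2kLH$. Their proof uses $L$-smoothness in the following form: $|Q^*(\mathfrak b,a)-Q^*(\mathfrak b',a)|\le L$ for every action $a$ and every one-step successor $\mathfrak b'$ of a belief $\mathfrak b$.

This gives $|V^*(\mathfrak b)-V^*(\mathfrak b')|\le L$, so $Q^*(\mathfrak b,a)$ is within $\gamma L$ of $R(\mathfrak b,a)+\gamma V^*(\mathfrak b)$. Maximizing immediate reward therefore loses at most $2\gamma L$ per step, and $2\gamma LH$ in total.

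Slowness of the latent state has no such consequence. In the model of Sec. 2, immediate rewards give no guidance at all.

### 4.2 Temporal Abstraction: A Universal Guarantee

**Theorem 1.** *Consider an $\varepsilon$-slow POMDP with sensor size $\Sigma$, and let $N=1/(\lambda k)\ge3$. For every policy $\pi$ there is a $k$-aggregate policy $\pi'$ with*
$$\|\mu^\pi-\mu^{\pi'}\|_{\rm TV}\le340\,U(N),\qquad U(N)=\Lambda\,\frac{\log(A\log(\Sigma N))}{\log N}.$$
*In particular, the best $k$-aggregate policy has loss at most $340\,U(N)$.*

For fixed $\Lambda$ and $N$ the bound does not depend on the horizon. The number of states enters only through $\log\log|\mathcal S|$. The policy $\pi'$ uses $\pi$ as a black box and needs neither $\mathcal T$ nor $R$.

The proof runs $\pi$ on stored observations, then executes the requested actions in sorted order with short probes between them. If a state change is conspicuous, the probes identify the action that caused it, and the simulated history can be repaired. If it is faint, the reordering is statistically invisible. Only a band of intermediate strengths causes trouble. Changing the probe length moves this band, and one of many disjoint bands must receive few changes.

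When all changes are faint, the rate is polynomial. In this sense a low signal-to-noise ratio helps temporal abstraction.

**Corollary 1.** *In the setting of Theorem 1, suppose that $d(s,s')^2\le\eta$ for every possible transition $s\to s'$. Then the bound may be replaced by*
$$30\Lambda\max\{(2A^2k\eta)^{1/3},\ (A^3/N)^{1/2}\}.$$

### 4.3 Nested Probing: A Lower Bound

In general, the logarithm in Theorem 1 cannot be avoided.

**Theorem 2.** *There are constants $c_0,N_0>0$ with the following property. Let $N\ge N_0$, $\log^{10}N\le A\le N$ and $\nu=\log N/\log A$. Suppose that $\gamma$ and $\varepsilon$ satisfy*
$$\lambda\le\frac1{AN},\qquad 2\le\Lambda\le4\nu\log2\nu.$$
*Then there is an $\varepsilon$-slow POMDP with at most $A$ states, at most $A$ actions and five observations in which every policy with $\mathrm{sw}(\pi)\le\Lambda N$ has loss at least*
$$\frac{c_0\Lambda}{\nu\log2\nu}.$$

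The instance is the grievance model. We count how often a policy alternates among the items of each level. Unless this count grows by a factor $B-1$ from one level to the next, the policy misattributes grievances in proportion to the shortfall. These shortfalls telescope.

**Corollary 2.** *Take the parameters of Theorem 2 with $N=1/(\lambda k)$. Over $\varepsilon$-slow POMDPs with at most $A$ actions and $\Sigma\le2^A$, the worst-case loss of the best $k$-aggregate policy is*
$$\Omega\Big(\frac{\Lambda}{\nu\log2\nu}\Big)\quad\text{and}\quad O\Big(\frac\Lambda\nu\Big).$$

This follows from the two theorems, since $\log(A\log(\Sigma N))\le3\log A$. Two choices of parameters show what it means.

*Exponentially many switches.* Let $\Lambda=2$, let $\delta$ be small and let $A\ge\delta^{-20}$. Then $A^{O(1/\delta)}$ switches suffice for loss $\delta$ at every horizon. At long horizons, $A^{\Omega(1/(\delta\log(1/\delta)))}$ switches can be necessary, although the state changes at most once in discounted expectation.

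*Constant loss from very short blocks.* Let $k=A=\lceil\log^{10}N\rceil$ and $\Lambda=4\nu\log2\nu$. Then $\varepsilon=O(\log H/H)$, yet holding actions for $\mathrm{polylog}(H)$ steps forfeits a constant fraction of the optimal value. With a visible state, the loss would be at most $\Lambda/N=\mathrm{polylog}(H)/H$ (Appendix A.1).

### 4.4 Temporal Regularization and Value Error

A *switching cost* $T$ subtracts $T$ from the reward at every change of action. We measure the loss of the resulting optimal policy with the original rewards.

Amplification is meant to protect against inaccurate values. Let $Q^{\times k}$ be the optimal Q-function of the $k$-aggregate problem. Call $\hat Q$ *$\rho$-accurate* if $\|\hat Q-Q^{\times k}\|_\infty\le\rho H$, whatever the source of the error.

**Theorem 3.** *Let $N\ge36$ and $\lambda\le1/N$. Put $T=1/(\lambda N)$ and $\rho=1/N$. In every $\varepsilon$-slow POMDP with sensor size $\Sigma$:*

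*(a) every optimal policy for switching cost $T$ has loss $O(U(N))$;*

*(b) for $k=\lceil1/(\lambda\sqrt N)\rceil$, every greedy policy of a $\rho$-accurate estimate has loss $O(U(N))$.*

*In the POMDP of Theorem 2, the policies in (a) have loss at least $c_0\Lambda/(\nu\log2\nu)$. In the same POMDP, for every $k\ge1$, some $\rho$-accurate estimate has a greedy policy with at least this loss.*

Part (a) allows any number of actions, whereas the regret bound of Mladenov et al. is for two. Part (b) confirms their thesis: with aggregation, a fixed relative accuracy suffices at every event rate. The lower bound shows that this accuracy may have to be exponentially fine, however $k$ is tuned.

## 5 Related Work

The closest work is Mladenov et al. [2019], from which we take both mechanisms and the question of their cost. Action gaps were studied by Farahmand [2011] and Bellemare et al. [2016], and their collapse at high event rates by Tallec et al. [2019].

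For visible states, Metelli et al. [2020] and Kalyanakrishnan et al. [2021] bound the cost of action repetition. Krylov [1999] and Jakobsen et al. [2019] obtain polynomial rates for diffusions. Zhong and Ouyang [2026] identify the first-order cost for finite-state jump processes. Theorem 2 shows that no polynomial rate survives partial observation uniformly, even if its constant may be polynomial in $\Lambda$ and in the numbers of states and actions.

For POMDPs, Flaspohler et al. [2020] and Kong and Indelman [2026] certify open-loop macro-actions using quantities computed for the given instance. Our slowness condition is the stage-duration scaling of Neyman [2013]. Novikov [2026] mimics strategies across stage durations when signals are deterministic functions of the state, and shows that the resulting monotonicity fails for random signals. Switching costs in controlled sensing are treated by Vaidhiyan and Sundaresan [2015] and Lau and Tay [2019], where actions do not influence the hidden state. We know of no earlier uniform bound of the kind in Theorem 1, or lower bound of the kind in Theorem 2.

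Running a black-box policy on per-action queues of observations is an idea from delayed-feedback bandits [Joulani et al., 2013]. Choosing a good scale by averaging is also a standard device. The new steps are the repair of the simulation after an action-dependent change, and the telescoping lower bound.

## 6 Concluding Remarks

Slow environments can be controlled by slow policies, but attributing hidden changes to actions makes the worst-case price logarithmic. Four questions remain open:

1. Can the factor $\log2\nu$ between the bounds be closed?
2. What is the rate for a fixed number of actions, which Theorem 2 does not cover?
3. What happens when the state moves slightly at every step, as in the original Choc-Kale model?
4. Can long options that switch internally achieve a polynomial rate?

## A Technical Results

### A.1 Preliminaries

Write $\mathcal T(\cdot|s,a)=(1-\varepsilon)\delta_s+\varepsilon P(\cdot|s,a)$. Independently at each step, after the action and observation, draw a *flag*:

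- With probability $1-\gamma$, a *stop* flag ends the run with output $(s_t,a_t)$.
- With probability $\gamma\varepsilon$, a *jump* flag draws $s_{t+1}\sim P(\cdot|s_t,a_t)$.
- With probability $1-\lambda$, there is no flag and the state is unchanged.

The output has law $\mu^\pi$. In expectation, a run has $H$ steps, $\Lambda$ flags and $\mathrm{sw}(\pi)$ switches.

If the state is visible, holding an optimal stationary action on each block changes the output only when two flags share a block. This has probability at most $\Lambda\cdot\lambda k=\Lambda/N$.

**Lemma 1.** *(a) The laws of $n$ independent observations of every action under $s$ and under $s'$ are within total variation $\sqrt{2n}\,d(s,s')$. (b) The sensor sizes listed in Sec. 3 are valid.*

*Proof.* Let $\alpha_a=\int\sqrt{dO(\cdot|s,a)\,dO(\cdot|s',a)}$.

(a) The product laws have affinity $\alpha=\prod_a\alpha_a^n\ge1-nd(s,s')^2$. Their total variation is at most $\sqrt{2(1-\alpha)}$.

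(b) For finite $\mathcal S$, use maximum likelihood. By Markov's inequality for the square root of the likelihood ratio, $s'$ is at least as likely as the true state $s$ with probability at most $\prod_a\alpha_a^m\le e^{-md(s,s')^2}$. A union bound gives (1).

In the other two cases it suffices to show $\mathbb E e^{md(\hat o,O_s)^2}\le\Sigma$. For Gaussians, use sample means. Then $md^2\le X/8$ for a chi-squared variable $X$ with $A$ degrees of freedom, and $\mathbb Ee^{X/8}=(4/3)^{A/2}$.

For finite $\mathcal Z$, use empirical distributions. Jensen's inequality gives $d^2\le\frac12\sum_a\mathrm{KL}(\hat o_a\|O(\cdot|s,a))$. Agrawal [2020] proves that the empirical distribution $\hat p$ of $m$ samples from $p$ satisfies
$$\mathbb Ee^{\theta m\mathrm{KL}(\hat p\|p)}\le(1-\theta)^{-(|\mathcal Z|-1)}\quad\text{for }0\le\theta<1.$$
Apply this with $\theta=1/2$ to each action. ∎

### A.2 Analysis of Action Aggregation

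Let $G=\log(\Sigma N)\ge1$. Fix an integer $J\ge1$ and a positive multiple $m$ of $k$ such that
$$\lambda mJ^2A^3\le1. \tag{2}$$
Set
$$n=JA^2m,\qquad r^2=G/m,\qquad r_0^2=1/(2nJ^2).$$
Then $r_0\le r$ and $\lambda An\le1/J$. Call a jump $s\to s'$ *quiet* if $d(s,s')\le r_0$, *loud* if $d(s,s')>5r$, and *critical* otherwise.

The *replay policy* $\pi'$ stores a simulated history $h$ of $\pi$, including its seed. It also stores a *stock* of $n$ unread observations for each action. To *restock* is to play each action $n$ times and replace the stock by the results. To *probe* is to play each action $m$ times and compute the estimate in (1).

The policy restocks once and then repeats the following round.

1. **Rehearse.** Simulate $\pi$ from $h$ for $n$ steps, answering each action with the next unread observation in its stock. Let $X$ be this trajectory and $n_a$ the number of times it uses $a$. This takes no real time.
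2. **Replay.** Probe. Then, for each action $a$ in turn, play $a$ for $k\lceil n_a/k\rceil$ steps, add the first $n_a$ observations to its stock, and probe again.
3. **Update.** Action $a$ raises an *alarm* if the estimates just before and after its segment are more than $3r$ apart. If there is no alarm, append $X$ to $h$. Otherwise let $a$ be the first action with an alarm. Choose $t$ uniformly among the steps of $X$ that use $a$, append only $X_{\le t}$ to $h$, and restock. (Take $t=0$ if $n_a=0$.)

Every segment has length divisible by $k$, so $\pi'$ is $k$-aggregate.

**Lemma 2.** *Let $\chi$ be the expected number of critical jumps in a run of $\pi$. Then*
$$\|\mu^\pi-\mu^{\pi'}\|_{\rm TV}\le15\Lambda/J+2\chi .$$

*Proof.* Call a stock *fresh* if, given the current state $s$ and history $h$, its entries are independent with laws $O(\cdot|s,a)$.

Cut a genuine run of $\pi$ into *reference rounds*. Each ends after $n$ steps, or earlier at a loud jump or a stop. Attach a fresh stock to the end of each round that does not stop. The *outcome* of a round is either the output or the new triple of state, history and stock.

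Start from $(s,h)$ with a fresh stock. We compare both kinds of round with an *ideal round*. It draws an $n$-step trajectory $X$ of $\pi$ from $h$ with the state frozen at $s$, and independently draws flags for these $n$ steps. Its outcome is given below, where $a_t$ is the $t$-th action of $X$ and $s'\sim P(\cdot|s,a_t)$.

| Flags | Outcome |
|---|---|
| none | $(s,\ hX,\ \text{fresh stock})$ |
| only a stop at $t$ | output $(s,a_t)$ |
| only a loud jump at $t$ | $(s',\ hX_{\le t},\ \text{fresh stock})$ |
| only a quiet jump at $t$ | $(s',\ hX,\ \text{fresh stock})$ |
| anything else | failure |

Let $\chi(s,h)$ be the probability that the reference round contains a critical jump. Drawing its $n$ flags in advance shows that failure has probability at most $(\lambda n)^2/2+\chi(s,h)$.

*Reference versus ideal.* The outcomes agree in the first three rows. In the fourth, condition on $(t,X_{\le t},s')$. The rest of the trajectory is generated under $s'$ in one round and under $s$ in the other. It uses at most $n$ observations of each action, so by Lemma 1(a) the two laws differ by at most $\sqrt{2n}\,r_0=1/J$. This row has probability at most $\lambda n$. The total variation between the outcomes is thus at most
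$$(\lambda n)^2/2+\chi(s,h)+\lambda n/J. \tag{3}$$

*Replay versus ideal.* The rehearsal has the law of $X$. Given $X$, the unread observations are still independent with laws $O(\cdot|s,a)$.

Match the first $n_a$ real steps of segment $a$ with the steps of $X$ that use $a$, and give matched steps the same flags. At most $A(A+1)m+Ak\le2A^2m$ steps of the replay are unmatched. The probability that one of them is flagged is at most $2\lambda n/J$.

Otherwise, each probe is drawn from a single state. By (1), the probability that some estimate errs by more than $r$ is at most $(A+1)\lambda k\le\lambda n/J$. With accurate estimates, there is no alarm in the first and fourth rows. In the third row, the only alarm is at the segment containing the jump. At the stated cost we may therefore replace the test by this exact rule, which depends only on $X$, the flags and $s'$.

The first two rows now agree exactly. In the third, condition on $X$ and on the action $a$ at the jump. The ideal jump index and the index chosen in step 3 are both uniform on the steps that use $a$, and both are independent of $s'$. The outcomes can thus be coupled to agree unless restocking meets a flag, which has probability at most $\lambda An\le1/J$.

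In the fourth row the state and history agree. Given $X$, the flags and $s'$, the stock entries are independent, and each is drawn under $s$ or $s'$. The proof of Lemma 1(a) puts this stock within $1/J$ of a fresh one.

The third and fourth rows each have probability at most $\lambda n$. The total variation between the outcomes is therefore at most
$$(\lambda n)^2/2+\chi(s,h)+5\lambda n/J. \tag{4}$$

*Summing over rounds.* By (3), (4) and $\lambda n\le1/J$, a replay round and a reference round differ by at most $7\lambda n/J+2\chi(s,h)$. Couple successive rounds until their outcomes first disagree.

The initial restock meets a flag with probability at most $1/J$. Every reference round has $n$ steps or ends at a flag, so their expected number is at most $H/n+\Lambda\le2\Lambda/(\lambda n)$. The expected sum of $\chi(s,h)$ over reference rounds is at most $\chi$. Hence the outputs differ with probability at most $1/J+14\Lambda/J+2\chi$, and $\Lambda\ge1$. ∎

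**Proof of Theorem 1.** Let $J=\lfloor\log N/(10\log(AG))\rfloor$. If $J=0$, the claimed bound exceeds 1. Otherwise put $F=\lceil50J^3A^3G\rceil$. Since $J\le G$ and $AG\ge2$, we have $F\le51A^3G^4\le(AG)^{10}$, so $F^J\le N$.

Each of the lengths $m_i=kF^i$, $0\le i<J$, therefore satisfies (2). A jump is critical for $m_i$ exactly when
$$\frac1{2J^3A^2m_i}<d(s,s')^2\le\frac{25G}{m_i}.$$
These intervals are disjoint, and the run of $\pi$ does not depend on $i$. The corresponding expected counts thus satisfy $\sum_i\chi_i\le\Lambda$.

Let $\pi'$ choose $i$ uniformly at the outset. Lemma 2 and convexity give a distance of at most $17\Lambda/J\le340\,U(N)$. ∎

**Proof of Corollary 1.** Let $x$ be the maximum in the statement. We may assume $x\le1$. Take $m=k$ and $J=\lfloor1/x\rfloor$. Then (2) holds and $\eta\le r_0^2$, so $\chi=0$. Lemma 2 gives $15\Lambda/J\le30\Lambda x$. ∎

### A.3 Analysis of Nested Probing

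Let $J_0$ be a sufficiently large constant, and take $N_0$ large in terms of $J_0$. In the model of Sec. 2, set
$$J=\max\{J_0,\lceil4\nu\rceil\},\qquad B=\lceil(32N)^{1/J}\rceil+1,\qquad M=(B-1)^J,$$
$$K=200J\log J,\qquad \beta=\frac1{16K},\qquad p=\lambda K,\qquad p_j=p(B-1)^j .$$

We first check the parameters. If $J=\lceil4\nu\rceil$, then $J\le5\nu$ and $N^{1/J}\ge A^{1/5}\ge\log^2N\ge J^2$. If $J=J_0$, then $N^{1/J}\ge J^2$ because $N$ is large. Consequently
$$K\le J^2<B\le4A^{1/4},\qquad 32N\le M\le32N(1+J^{-2})^J\le64N.$$
The model has at most $B^3\le A$ states and at most $B^3$ actions. The complaint probabilities are valid because $p_{J+1}\le\lambda B^2M\le1024A^{-1/2}\le1$. Finally, $\Lambda\le J\log J=O(\nu\log2\nu)$.

Write $q=1-\lambda$ and $w=\gamma\varepsilon/\lambda=1-1/\Lambda\ge1/2$. In a run with flags, each cycle ends in a stop, a departure or a new cycle. Condition on the seed and on everything preceding a given cycle, and number its steps from 0. Let $f$ be the conditional probability that it ends in a departure. Let $y$ be the conditional expected number of switches during it.

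**Lemma 3.** *Some policy has $f\le w\beta/4$ in every cycle.*

*Proof.* Let $u_j=\lceil2\log J/p_j\rceil$. A *level-$j$ sweep* does the following for $i=1,\dots,B$: show item $(j,i)$ for $u_j$ steps, then perform a level-$(j+1)$ sweep if $j\le J$.

A level-1 sweep spends $B^ju_j\le6\log J/p$ steps on level $j$, since $u_j\le4\log J/p_j$ and $(B/(B-1))^{J+1}\le3/2$. Its length $D$ therefore satisfies $\lambda D\le0.04$.

The policy recognizes a new cycle from the parity observed at step 0, and starts a level-1 sweep at step 1. When the sweep ends, it shows item $(J+1,1)$ until the cycle is over. At the first complaint during the sweep, say on item $(j+1,c)$, it fixes its remedy for the rest of the cycle. The remedy is $c$ if $j=0$, and otherwise the letter of the most recent level-$j$ item.

A full segment of item $(j+1,c)$ fails to draw a complaint from state $(j,i,c)$ with probability at most $J^{-2}$. A departure requires one of three events.

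- The cycle starts at level 0, and either a flag occurs by step $D$ or the sweep draws no complaint. This has probability at most $\beta(0.04+\lambda+J^{-2})$.
- A content user becomes aggrieved at step 0. This has probability at most $\lambda$.
- A content user becomes aggrieved in a segment of level $j\le J$, and the ensuing level-$(j+1)$ sweep draws no complaint or another flag occurs before it ends. The segment and this sweep together last at most $D/B$ steps, so the probability is at most $\lambda D(J^{-2}+\lambda D/B)$.

Since $\lambda$ and $1/B$ are at most $J^{-2}$, the sum is $0.04\beta+O(J^{-2})$. For $J\ge J_0$ this is at most $\beta/8\le w\beta/4$. ∎

**Lemma 4.** *Every policy has $f\ge w\beta\,(3/4-2y/M)$ in every cycle.*

*Proof.* Generate the policy's action samples from independent uniform variables $\xi_t$. Generate complaints from further independent uniforms $\zeta_t$: state $(j,i,c)$ complains at step $t$ if the item is $(j+1,c)$ and $\zeta_t\le p_{j+1}$.

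The *silent run* is the sequence of actions taken if the cycle continues forever without a complaint. It is a function of $\xi$. Denote its items by $(j_t,i_t)$, and call step $t$ *marked* if $\zeta_t\le p_{j_t}$.

Fix the step $\sigma$ at which the grievance resolves. Let $W_j$ be the word formed by the letters of the marked level-$j$ steps before $\sigma$. A *change* in a word is a pair of adjacent unequal letters. Let $\Phi_j$ be the expected number of changes in $W_j$, and put $\phi_j=\Phi_j/(B-1)^j$.

For $t<\sigma$, let $g(t,c)$ be the remedy offered at $\sigma$ if a content user jumps at step $t$ to $(j_t,i_t,c)$ and no other flag precedes $\sigma$. For $1\le j\le J$, define
$$E_j=\mathbb E\sum_{t<\sigma:\ j_t=j}\mathbf 1\{g(t,c)\ne i_t\},$$
where $c$ is uniform and independent of $(\xi,\zeta)$. Let $E_0$ be the probability of a wrong remedy at $\sigma$ when the cycle starts at level 0 and no flag precedes $\sigma$.

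*Level 0.* If $c$ does not occur in $W_1$, the policy offers the silent run's remedy, which does not depend on $c$. A word has at most one more distinct letter than it has changes. Hence
$$E_0\ge1-(\Phi_1+2)/B. \tag{5}$$

*Indistinguishable causes.* Let $t<t'<\sigma$ be level-$j$ steps with different letters. Say that $c$ *separates* them if some marked step between them shows $(j+1,c)$.

Suppose $c$ does not separate them. Then neither a jump at $t$ nor a jump at $t'$ produces a complaint through step $t'$. From then on the two scenarios produce identical observations, because complaints do not depend on the letter $i$. So $g(t,c)=g(t',c)$, and at least one of these remedies is wrong.

*Levels $1\le j<J$.* Given $\xi$, the remedy $g(t,c)$ is independent of $\zeta_t$. Thus $p_jE_j$ is the expected number of marked level-$j$ steps $t<\sigma$ with $g(t,c)\ne i_t$.

Consider the pairs of steps that form the changes of $W_j$. Each step belongs to at most two pairs, and the open intervals spanned by the pairs are disjoint. The number of letters separating a pair is at most one plus the number of changes of $W_{j+1}$ inside its interval. Therefore
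$$2p_jE_j\ge\Phi_j-\frac{\Phi_j+\Phi_{j+1}}B,\qquad\text{that is,}\qquad 2pE_j\ge\frac{B-1}B(\phi_j-\phi_{j+1}).$$
Summing over $j$ gives
$$2p\sum_{j=1}^{J-1}E_j\ge\Phi_1/B-\phi_J. \tag{6}$$

*Level $J$.* Let $\Psi$ be the expected number of changes in the word formed by all level-$J$ steps before $\sigma$, marked or not. A pair $t<t'$ is separated by at most $t'-t$ letters, so the same counting gives
$$2E_J\ge\Psi-\sigma/B.$$

For each action distribution, fix a letter $i^*$ that maximizes the probability of item $(J,i^*)$. Call a level-$J$ step *atypical* if its letter differs from the $i^*$ of the current distribution. Given the past of the silent run, a step is no more likely to be atypical than to be a level-$J$ step whose letter differs from the previous level-$J$ letter, if there is one. The expected number of atypical steps before $\sigma$ is thus at most $\Psi+1$.

Each change of $W_J$ either spans a switch or involves a marked atypical step. Let $Y(\sigma)$ be the expected number of switches of the silent run before $\sigma$. Then $\Phi_J\le2p_J(\Psi+1)+Y(\sigma)$, and so
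$$\phi_J\le4pE_J+\frac{2p\sigma}B+\frac{2+Y(\sigma)}M. \tag{7}$$
Combining (5), (6) and (7),
$$E_0+4p\sum_{j=1}^JE_j\ge1-\frac{2+2p\sigma}B-\frac{2+Y(\sigma)}M. \tag{8}$$

*Averaging over $\sigma$.* From level 0, resolution occurs at $\sigma$ with probability $w\lambda q^\sigma$. From the content state, a grievance at a given $t<\sigma$ followed by resolution at $\sigma$ has probability $w\lambda q^\sigma\cdot\gamma\varepsilon/q$. Since $(1-\beta)\gamma\varepsilon/q\ge\lambda/4=4p\beta$,
$$f\ge w\beta\sum_{\sigma\ge0}\lambda q^\sigma\Big(E_0+4p\sum_{j=1}^JE_j\Big).$$

Under the weights $\lambda q^\sigma$, the mean of $p\sigma$ is at most $K$. The mean of $Y(\sigma)$ is at most $\sum_{t\ge1}q^t\Pr(\text{the silent run switches at }t)$. This sum is at most $y/(1-\beta)\le2y$, because the user starts content and meets no flag before step $t$ with probability $(1-\beta)q^t$. By (8),
$$f\ge w\beta\Big(1-\frac{2+2K}B-\frac{2+2y}M\Big).$$
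For $J\ge J_0$ we have $(2+2K)/B+2/M\le1/4$, which proves the lemma. ∎

**Proof of Theorem 2.** Under every policy, a cycle ends in a stop with probability
$$x=\beta(1-w)+(1-\beta)(1-w^2)\in[1/\Lambda,\ 2/\Lambda].$$
The value $v^\pi$ is the probability that the run stops before the user departs. Hence
$$v^\pi=x\,\mathbb E[\text{number of cycles}],\qquad 1-v^\pi=\mathbb E\sum_{\rm cycles}f,\qquad \mathbb E\sum_{\rm cycles}y\le\mathrm{sw}(\pi).$$

Put $\kappa=w\beta/(4x)$, so that $\beta\Lambda/16\le\kappa\le\beta\Lambda/4\le1/12$. Lemma 3 gives $1-v^*\le\kappa$. If $\mathrm{sw}(\pi)\le\Lambda N\le\Lambda M/32$, Lemma 4 gives
$$1-v^\pi\ge3\kappa v^\pi-8\kappa x\,\mathrm{sw}(\pi)/M\ge\kappa(3v^\pi-1/2).$$
If $v^\pi\ge5/6$, this is at least $2\kappa$. If $v^\pi<5/6$, then $1-v^\pi>1/6\ge2\kappa$. In both cases
$$v^*-v^\pi\ge\kappa\ge\frac{\Lambda}{51200\,J\log J}\ge\frac{c_0\Lambda}{\nu\log2\nu}.\qquad∎$$

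### A.4 Analysis of Switching Cost and Value Error

**Proof of Theorem 3.** For $k=\lceil1/(\lambda\sqrt N)\rceil$ we have $3\le\sqrt N/2\le1/(\lambda k)\le\sqrt N$. By Theorem 1, the best $k$-aggregate policy has loss $O(U(N))$.

(a) This policy pays a normalized penalty of at most $T/k\le N^{-1/2}$. An optimal penalized policy has at least its penalized value, and removing the penalty only increases value. Its loss is therefore $O(U(N))+N^{-1/2}=O(U(N))$.

(b) A greedy action has a $Q^{\times k}$-value within $2\rho H$ of the best. Summing over blocks, the additional normalized loss is at most $2\rho/(1-\gamma^k)$. Since $k(1-\gamma)\le1$,
$$1-\gamma^k\ge k(1-\gamma)/2\ge1/(2\Lambda\sqrt N).$$
The additional loss is thus at most $4\Lambda/\sqrt N=O(U(N))$.

For the first lower bound, place all the randomness of an optimal penalized policy in its seed. A constant policy has nonnegative penalized value, so $T\,\mathrm{sw}(\pi)\le H$. This means $\mathrm{sw}(\pi)\le\Lambda N$, and Theorem 2 applies.

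For the second, fix any $k$. If $\lambda k\ge\rho$, every $k$-aggregate policy has $\mathrm{sw}(\pi)\le\Lambda N$, and Theorem 2 applies again.

Suppose instead that $\lambda k<\rho$, and write $V^{\times k}=\max_aQ^{\times k}$. From a belief $\mathfrak b$, the agent can play any action $a$ for one block, discard the observations, and then follow an optimal $k$-aggregate policy for $\mathfrak b$. The block has no flag with probability at least $1-\lambda k$, so
$$V^{\times k}(\mathfrak b)-\rho H\le Q^{\times k}(\mathfrak b,a)\le V^{\times k}(\mathfrak b).$$
Let $\hat Q(\mathfrak b,a)$ equal the upper end of this interval for one fixed action, and the lower end for all others. This estimate is $\rho$-accurate. Its greedy policy never switches, so Theorem 2 applies to it. ∎
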